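\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{prf}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\QuasiP}{\mathsf{QuasiP}}
\newcommand{\SUBEXP}{\mathsf{SUBEXP}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\begin{frontmatter}

\title{Approximation thresholds of ($-$1,1)-quadratic fractional optimization with a diagonally dominant numerator and a convex denominator, assuming $\NP\not\subseteq\QuasiP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the approximability of $\min_{x\in\{-1,1\}^n}(x^TAx+\alpha)/(x^TBx+\beta)$, where $A$ is diagonally dominant, $B$ is positive semidefinite of rank at most $r$, and $\alpha,\beta\ge0$. The rank is not fixed. We prove that there is no polynomial-time $O(\log^{2-\varepsilon}n)$-approximation unless NP has quasi-polynomial algorithms, even when $A$ is the Laplacian of an unweighted path. Under the same assumption we classify all minor-closed classes of sparsity patterns of $A$. The best ratio in terms of $r$ is constant if the number of edges is bounded. Otherwise it is $(\log r)^{1+o(1)}$ if the length of paths is bounded, and $(\log r)^{2+o(1)}$ for every other proper class. For arbitrary patterns no power of $\log r$ is achievable, while $O(\log r\log n)$ is.
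\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this paper is the problem
\begin{eqnarray*}
{\rm (P)}~~&\min& \frac{N(x)}{D(x)}:=\frac{x^TAx+\alpha}{x^TBx+\beta}\\
&{\rm s.t.}& x\in\{-1,1\}^n,\quad D(x)>0,
\end{eqnarray*}
where the data are rational and $A,B$ are symmetric. We write $\delta^*$ for its optimal value and put $r=\max\{2,{\rm rank}(B)\}$. Throughout we assume
\begin{equation}\label{C}
\gamma:=\alpha+{\rm tr}(A)-\sum_{i\ne k}|A_{ik}|\ge0,\qquad B\succeq0,\qquad \beta\ge0,\qquad (B,\beta)\ne0.
\end{equation}
The first condition holds when $\alpha\ge0$ and $A$ is diagonally dominant, that is, $A_{ii}\ge\sum_{k\ne i}|A_{ik}|$ for all $i$. The \emph{graph of $A$} is formed by the edges $\{i,k\}$ with $i\neq k$ and $A_{ik}\ne0$; isolated vertices are ignored. A \emph{$\rho$-approximation} is a deterministic polynomial-time algorithm that returns a feasible point of value at most $\rho\delta^*$.

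Yang and Xia \cite{YX} solved (P) exactly, by a Newton--Dinkelbach method, when both matrices have fixed rank and their diagonals satisfy sign conditions. Global optimization methods for general instances are developed in \cite{LPS}. We ask what can be guaranteed in polynomial time when the ranks grow. Some condition like (\ref{C}) is needed: for $A=aa^T$, $\alpha=0$, $B=0$ and $\beta=1$, any finite ratio would solve the partition problem.

Condition (\ref{C}) covers the normalized cut of Shi and Malik \cite{SM}, which motivated \cite{YX}. It also covers the ratio of the boundary length of an image segment to the squared norm of its total feature vector. There the graph is a planar grid, and the rank of $B$ is at most the number of features.

Three special cases have been studied.
\begin{itemize}
\item If $A=0$, the best constant ratio is $\pi/2$ \cite{Nes,BRS}.
\item If $A$ and $B$ are graph Laplacians and $\alpha=\beta=0$, then (P) is the sparsest cut problem. It is solvable exactly when the graph of $A$ is a tree, and within $O(\sqrt{\log n})$ in general \cite{ALN,CNR}. Every constant ratio was excluded under the unique games conjecture in \cite{CKKRS,KV}, and NP-hardness of every constant ratio is announced in \cite{OAI}.
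\item For maximizing $g^TQg/g^Tg$ over nonzero $g\in\{-1,0,1\}^n$ with $Q\succeq0$, Bhaskara et al.\ \cite{BCMV} obtained the ratio $O(\log^2n)$. The substitution $g_i=(x_i-x_i')/2$ turns this into an instance of (P) whose graph is a matching.
\end{itemize}

Let $\QuasiP$ be the class of problems solvable in time $2^{(\log m)^{O(1)}}$ on inputs of size $m$. Our main result is a worst-case lower bound: unless $\NP\subseteq\QuasiP$, problem (P) has no $O(\log^{2-\varepsilon}n)$-approximation for any $\varepsilon>0$, even if $x^TAx$ is just the number of sign changes in $x_1,\dots,x_n$. Thus, under this assumption, a convex denominator over a path is harder to approximate than sparsest cut over an arbitrary graph.

We also give an algorithm whose ratio depends on the rank of $B$. Together these results yield the following classification, in which the graph of $A$ ranges over a fixed minor-closed class. The last column assumes $\NP\not\subseteq\QuasiP$.
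\begin{center}
\begin{tabular}{lll}
\toprule
Class of graphs & Achievable & Not achievable\\
\midrule
boundedly many edges & $O(1)$ & \\
unboundedly many edges, bounded paths & $O(\log r)$ & $O(\log^{1-\varepsilon}r)$\\
all paths, but not all graphs & $O(\log^2r)$ & $O(\log^{2-\varepsilon}r)$\\
all graphs & $O(\log r\log n)$ & any power of $\log r$\\
\bottomrule
\end{tabular}
\end{center}
All our hard instances have $\alpha=\beta=1$, so their denominators are positive on the whole cube, as required in \cite{YX}. Logarithms are to base 2.

\subsection{Known results on satisfiability, quadratic programming and graph partitions}
The lower bounds use only the basic PCP theorem.

\begin{proposition}[\cite{ALMSS,Has}]\label{pcp}
There is a constant $\eta\in(0,1)$ for which the following is NP-hard. Given a formula $\varphi$ with $m\ge2$ clauses, each on three distinct variables, distinguish the case that $\varphi$ is satisfiable from the case that every assignment violates at least $\eta m$ clauses.
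\end{proposition}
In the second case we call $\varphi$ \emph{far from satisfiable}. The upper bounds use the next two results.

\begin{proposition}[\cite{Nes,AN}]\label{nes}
Let $Q\succeq0$ and $q^*=\max_{x\in\{-1,1\}^n}x^TQx$. Then $\sum_{i,k}Q_{ik}\langle y_i,y_k\rangle\le\frac\pi2q^*$ for all vectors $y_i$ of norm at most $1$. Moreover, an $x\in\{-1,1\}^n$ with $x^TQx\ge c_0q^*$ can be found in deterministic polynomial time, where $c_0>0$ is an absolute constant.
\end{proposition}

For a graph with edge weights $w_e\ge0$ and a partition $\mathcal P$ of its vertices, let $w(\mathcal P)$ be the total weight of the edges joining different parts.

\begin{proposition}[\cite{FRT,KPR,FT}]\label{part}
Let $d$ be a pseudometric on the $n\ge2$ vertices of a weighted graph, and let $\Lambda=\sum_ew_ed(e)$. In deterministic time polynomial in the input size and $J$, one can find partitions $\mathcal P_1,\dots,\mathcal P_J$, each refining the previous one, such that the parts of $\mathcal P_j$ have diameter at most $2^{-j-1}$ and
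\begin{itemize}
\item[{\rm(a)}] $\sum_j2^{-j}w(\mathcal P_j)=O(\Lambda\log n)$.
\end{itemize}
If the graph excludes a fixed minor, one can have instead
\begin{itemize}
\item[{\rm(b)}] $2^{-j}w(\mathcal P_j)=O(\Lambda)$ for every $j$.
\end{itemize}
\end{proposition}
In (a) the partitions are the levels of the deterministic tree embedding of \cite{FRT}, after points at distance zero are identified. For (b), apply the decomposition of \cite{KPR,FT} with edge lengths $d(e)$ at each scale, and take successive common refinements. Their costs add up as a geometric series.

Section 2 proves the lower bounds. Section 3 gives the algorithm and derives the classification. Section 4 concludes the paper.

\section{Inapproximable cases of (P)}
\subsection{\textbf{A positive semidefinite matrix that encodes satisfiability}}
For finite sets $U$ and $S$, we view $y\in\R^{U\times S}$ as a family of blocks $y_u\in\R^S$. A \emph{labeling vector} is one in which every block is a standard unit vector.

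\begin{lemma}\label{matrix}
There is an integer constant $p\ge1$ with the following property. Given $\varphi$ as in Proposition \ref{pcp} and an integer $L\ge1$, one can construct in time $m^{O(L)}$ sets $U,S$ with $|U|=m^{pL}$ and $|S|=7^{pL}$, and a rational matrix $G$ indexed by $U\times S$, such that $0\preceq G\preceq\Id$ and
\begin{itemize}
\item[{\rm(a)}] if $\varphi$ is satisfiable, then $G\chi=\chi$ for some labeling vector $\chi$;
\item[{\rm(b)}] if $\varphi$ is far from satisfiable, then $y^TGy\le4^{-L}\sum_u\|y_u\|_1^2$ for all $y$.
\end{itemize}
\end{lemma}

Consistency of labels was expressed by linear equations in a Euclidean space in \cite{GRSW,BRS}, and a related problem on subspaces is treated in \cite{Bha}. Steps 2 and 3 below follow the analysis of parallel repetition by Dinur and Steurer \cite{DS}. The matrix of a repeated game cannot serve as $G$, because its norm may be exponentially large. We therefore use a signed matrix of norm at most one that is dominated entrywise by the matrix of a game.

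\medskip
\begin{prf}
\emph{Step 1: the basic matrix.} Let $C$ be the set of clauses. Index the satisfying assignments of each clause by $\Sigma=\{1,\dots,7\}$. For $y\in\R^{C\times\Sigma}$ put $t_c=\sum_\sigma y_{c\sigma}$. For a variable $i$ of $c$ and $b\in\{0,1\}$, let $t_{cib}$ be the sum of $y_{c\sigma}$ over those $\sigma$ that give $i$ the value $b$. Let $d_i\ge1$ be the number of clauses containing $i$. We define four quadratic forms, which we identify with their matrices:
\begin{align*}
R_0(y)&=\sum_ct_c^2, & R_1(y)&=\frac13\sum_{i,b}\sum_{c\ni i}t_{cib}^2,\\
Q_0(y)&=\frac1m\Big(\sum_ct_c\Big)^2, & Q_1(y)&=\frac13\sum_{i,b}\frac1{d_i}\Big(\sum_{c\ni i}t_{cib}\Big)^2.
\end{align*}
The Cauchy--Schwarz inequality gives $Q_0\preceq R_0$ and $Q_1\preceq R_1$. Put $R=(R_0+R_1)/2$, $Q=(Q_0+Q_1)/2$ and
\[
K=\Id-\tfrac17(R-Q),\qquad W=\tfrac67R_0+\tfrac17Q.
\]
Both $R_0$ and $R_1$ are block diagonal, with $7\times7$ blocks, entries in $[0,1]$ and unit diagonal. Hence $R\preceq7\,\Id$ and $0\preceq K\preceq\Id$.

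The entries of $\Id-R/7$ have absolute value at most $6/7$, the blocks of $R_0$ consist of ones, and $Q$ is entrywise nonnegative. Therefore
\begin{equation}\label{dom}
|K|\le W\quad\text{entrywise}.
\end{equation}
If $\chi$ is the labeling vector of a satisfying assignment, then all four forms equal $m$ at $\chi$. Since $R-Q\succeq0$, it follows that $K\chi=\chi$.

\emph{Step 2: a gap on nonnegative vectors.} Let $\varphi$ be far from satisfiable. We claim that
\begin{equation}\label{gap}
W(y)\le\lambda R_0(y)\quad\text{for all }y\ge0,\qquad\text{where }\lambda=1-\eta^2/2016.
\end{equation}
It suffices to prove $Q(y)\le(1-\eta^2/288)m$ when $\sum_ct_c^2=m$. For fixed $(t_c)$, the vector $y$ ranges over a product of simplices. As $Q$ is convex, we may assume $y_c=t_c\chi_c$ for a labeling vector $\chi$.

Let $d_{ib}$ be the number of clauses whose label in $\chi$ gives the variable $i$ the value $b$. The majority assignment violates at least $\eta m$ clauses, and the label of each violated clause disagrees with it on some variable. Thus
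\[
Q_1(\chi)=\frac13\sum_i\frac{d_{i0}^2+d_{i1}^2}{d_i}\le\frac13\sum_i\max\{d_{i0},d_{i1}\}\le\Big(1-\frac\eta3\Big)m.
\]
Let $\bar t\in[0,1]$ be the mean of the $t_c$, and put $\tau=(1-\bar t^{\,2})^{1/2}$. Then $Q_0(y)=(1-\tau^2)m$ and $\|y-\bar t\chi\|_2^2=\tau^2m$. Every $y'$ that vanishes outside the support of $\chi$ satisfies $Q_1(y')\le R_1(y')=\|y'\|_2^2$. Hence $Q_1(y)\le m$, and the triangle inequality for $\sqrt{Q_1}$ gives
\[
\sqrt{Q_1(y)}\le(1-\eta/6+\tau)\sqrt m.
\]
If $\tau\le\eta/12$, then $Q_1(y)\le(1-\eta/12)m$. Otherwise $Q_0(y)\le(1-\eta^2/144)m$. In both cases the other form is at most $m$, which proves (\ref{gap}).

\emph{Step 3: tensor powers.} Fix $p$ with $\lambda^p\le1/4$. Put $k=pL$, $U=C^k$, $S=\Sigma^k$ and $G=K^{\otimes k}$. Then $0\preceq G\preceq\Id$, and (a) holds with the $k$th tensor power of the vector from Step 1.

For (b), note that $W$ and $R_0$ are sums of squares of linear forms with nonnegative coefficients. So $W=H^TH$ and $R_0=T^TT$ with $H$ and $T$ entrywise nonnegative. Let $0\le i<k$. Apply (\ref{gap}) to every fibre, along the $(i+1)$st factor, of the nonnegative vector $(H^{\otimes i}\otimes\Id\otimes T^{\otimes(k-i-1)})|y|$, and add the results. This gives
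\[
\big\|(H^{\otimes(i+1)}\otimes T^{\otimes(k-i-1)})|y|\big\|_2^2\le\lambda\big\|(H^{\otimes i}\otimes T^{\otimes(k-i)})|y|\big\|_2^2 .
\]
Combining these $k$ inequalities with (\ref{dom}), we obtain
\[
y^TGy\le\big\|H^{\otimes k}|y|\big\|_2^2\le\lambda^k\big\|T^{\otimes k}|y|\big\|_2^2\le4^{-L}\sum_u\|y_u\|_1^2 .
\]
\end{prf}

\subsection{\textbf{Reading a label at $L$ scales}}
Keep the notation of Lemma \ref{matrix}, and put $M=2^L$. We use a family of maps
\[
\sigma\mapsto(s_\omega(\sigma),h_\omega(\sigma))\in\{-1,1\}\times\{1,\dots,M\},\qquad\omega\in\Omega,
\]
whose values at any four distinct labels $\sigma\in S$ are independent and uniform when $\omega$ is uniform in $\Omega$. To construct it, embed $S$ in the field with $2^{3pL}$ elements, let $\Omega$ consist of the polynomials of degree at most three, and keep $L+1$ bits of each value. Then $|\Omega|=2^{12pL}$.

For $j=1,\dots,L$, let $\mathcal I_j$ be the partition of $\{1,\dots,M\}$ into $2^j$ intervals of equal length, and let $\mathcal I=\bigcup_j\mathcal I_j$. For $g\in\R^{\Omega\times\mathcal I}$ define $\Phi g\in\R^S$ and a number $\mu(g)$ by
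\begin{align*}
(\Phi g)_\sigma&=\E_\omega\Big[s_\omega(\sigma)\sum_{I\in\mathcal I:\ h_\omega(\sigma)\in I}g(\omega,I)\Big],\\
\mu(g)&=\max_j\ \E_\omega\,\#\{I\in\mathcal I_j:g(\omega,I)\ne0\}.
\end{align*}
At each scale, the linear map $\Phi$ decodes a count sketch \cite{CCF}. We encode a label $\sigma$ by
\[
g^\sigma(\omega,I)=s_\omega(\sigma)\,\mathbf 1[h_\omega(\sigma)\in I].
\]
Every point lies in $L$ intervals of $\mathcal I$, and the hash values of distinct labels are independent. Hence
\begin{equation}\label{enc}
\Phi g^\sigma=Le_\sigma ,
\end{equation}
where $e_\sigma$ is the standard unit vector. So in the direction of a single label all $L$ scales add up. The next lemma shows that in a direction without large coordinates they add up only as a geometric series.

\begin{lemma}\label{scales}
For all $a\in\R^S$ and $g\in\{-1,0,1\}^{\Omega\times\mathcal I}$,
\[
\langle a,\Phi g\rangle\le13\sqrt{\mu(g)}\,\big(\|a\|_2^2+M\|a\|_\infty^2\big)^{1/2}.
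\]
\end{lemma}
\begin{prf}
Write $\mu=\mu(g)$ and $\nu=(\|a\|_2^2+M\|a\|_\infty^2)^{1/2}$. Put $\xi(\omega,I)=\sum_\sigma a_\sigma s_\omega(\sigma)\mathbf 1[h_\omega(\sigma)\in I]$, so that
\begin{equation}\label{sum}
\langle a,\Phi g\rangle=\sum_{j=1}^L\E_\omega\sum_{I\in\mathcal I_j}g(\omega,I)\,\xi(\omega,I).
\end{equation}
For $I\in\mathcal I_j$, the summands of $\xi(\omega,I)$ are four-wise independent, have mean zero, and have second and fourth moments $2^{-j}a_\sigma^2$ and $2^{-j}a_\sigma^4$. Since $2^j\le M$,
\[
\E_\omega\,\xi(\omega,I)^4\le3\cdot4^{-j}\|a\|_2^4+2^{-j}\|a\|_2^2\|a\|_\infty^2\le3\cdot4^{-j}\nu^4 .
\]
There are $2^j$ intervals in $\mathcal I_j$. By H\"older's inequality with exponents $4/3$ and $4$, the $j$th term of (\ref{sum}) is at most $\min\{\mu,2^j\}^{3/4}\,3^{1/4}2^{-j/4}\nu$. Finally,
\[
\sum_{j:\,2^j\le\mu}2^{j/2}+\mu^{3/4}\sum_{j:\,2^j>\mu}2^{-j/4}\le\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}\Big)\sqrt\mu\le9.8\sqrt\mu,
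\]
and $9.8\cdot3^{1/4}<13$.
\end{prf}

Now take one array $g_u\in\R^{\Omega\times\mathcal I}$ for every $u\in U$. Define
\[
F(g)=|\Omega|\,y^TGy\quad\text{with }y_u=\Phi g_u,\qquad\text{and}\qquad q=|U|\,|\Omega| .
\]
Then $F$ is a positive semidefinite quadratic form in $g=(g_u)_{u\in U}$.

\begin{lemma}\label{F}
{\rm(a)} If $\varphi$ is satisfiable, there are labels $\sigma(u)$ such that the arrays $g_u=g^{\sigma(u)}$ give $F(g)=L^2q$.

{\rm(b)} If $\varphi$ is far from satisfiable, then $F(g)\le338\,|\Omega|\sum_u\mu(g_u)$ for every $g$ with entries in $\{-1,0,1\}$.
\end{lemma}
\begin{prf}
Part (a) follows from (\ref{enc}) and Lemma \ref{matrix}(a).

For (b), we may assume $y^TGy>0$. Put $a=Gy/\sqrt{y^TGy}$. Then $\|a\|_2\le1$, because $G^2\preceq G$. Let $y'$ keep one entry of largest absolute value in each block of $a$ and be zero elsewhere. By the Cauchy--Schwarz inequality for $G$ and Lemma \ref{matrix}(b),
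\[
\sum_u\|a_u\|_\infty^2=\langle a,y'\rangle\le\sqrt{y'^TGy'}\le2^{-L}\Big(\sum_u\|a_u\|_\infty^2\Big)^{1/2}.
\]
Hence $\sum_u(\|a_u\|_2^2+M\|a_u\|_\infty^2)\le1+M4^{-L}\le2$. Lemma \ref{scales} and the Cauchy--Schwarz inequality now give
\[
\sqrt{y^TGy}=\sum_u\langle a_u,\Phi g_u\rangle\le13\sqrt2\,\Big(\sum_u\mu(g_u)\Big)^{1/2}.
\]
\end{prf}

\subsection{\textbf{Hardness for paths, matchings and stars}}
On a path, one sign change produces a nonzero entry of $g$ at all $L$ scales at once. This is the source of the second logarithm. We write $\SUBEXP$ for the class of problems that are solvable in time $O(2^{m^c})$ for every $c>0$.

\begin{theorem}\label{path}
Restrict {\rm(P)} to instances with $B\succeq0$, $\alpha=\beta=1$ and
\[
x^TAx=\frac14\sum_{i=1}^{n-1}(x_i-x_{i+1})^2 .
\]
\begin{itemize}
\item[{\rm(i)}] There is no $O(1)$-approximation unless $\mathsf P=\NP$.
\item[{\rm(ii)}] For every $\varepsilon\in(0,1)$, there is no $O(\log^{2-\varepsilon}n)$-approximation unless $\NP\subseteq\QuasiP$.
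\item[{\rm(iii)}] There is no $o((\log n/\log\log n)^2)$-approximation unless $\NP\subseteq\SUBEXP$.
\end{itemize}
\end{theorem}
\begin{prf}
For each of the $q$ pairs $(u,\omega)$, introduce a row of variables $x(u,\omega,t)$, $t=0,\dots,M$. Concatenate the rows into one sequence of length $n=q(M+1)$. Then $x^TAx$ is the number of sign changes in this sequence. For $I=\{t+1,\dots,t'\}\in\mathcal I$ put
\[
g_u(\omega,I)=\tfrac12\big(x(u,\omega,t')-x(u,\omega,t)\big),
\]
and define $B$ by $x^TBx=F(g)$. Since $g$ is linear in $x$, we have $B\succeq0$. The instance is constructed in time $m^{O(L)}$, and $L\le\log n=O(L\log m)$.

Suppose that $\varphi$ is satisfiable, and let $\sigma=\sigma(u)$ be as in Lemma \ref{F}(a). Set $x(u,\omega,t)=-s_\omega(\sigma)$ for $t<h_\omega(\sigma)$, and $x(u,\omega,t)=s_\omega(\sigma)$ otherwise. Then $g_u=g^{\sigma}$. There is one sign change in each row, and at most one between consecutive rows. Hence $N(x)\le2q$ and $D(x)\ge L^2q$, so that $\delta^*\le2/L^2$.

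Suppose that $\varphi$ is far from satisfiable, and let $x\in\{-1,1\}^n$. The entries of $g$ lie in $\{-1,0,1\}$. If $g_u(\omega,I)\ne0$, then $x(u,\omega,t-1)\ne x(u,\omega,t)$ for some $t\in I$. The intervals of one scale are disjoint, so $|\Omega|\sum_u\mu(g_u)\le x^TAx$. Lemma \ref{F}(b) gives $D(x)\le338N(x)$, so that $\delta^*\ge1/338$.

Any ratio smaller than $L^2/676$ therefore distinguishes the two cases. It remains to choose $L$.

For (i), let $L$ be a large constant.

For (ii), let $L=\lceil(\log m)^{2/\varepsilon}\rceil$. The running time is quasi-polynomial in $m$. Also $\log n=O(L^{1+\varepsilon/2})$, and so $\log^{2-\varepsilon}n=o(L^2)$.

For (iii), fix any $c>0$ and let $L=\lceil m^c\rceil$. Then $\log\log n\ge c\log m$, and so $\log n/\log\log n=O(L)$. The running time is $2^{O(m^c\log m)}$. Since $c$ is arbitrary, this gives $\NP\subseteq\SUBEXP$.
\end{prf}

\begin{theorem}\label{star}
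Restrict {\rm(P)} to instances in which $B\succeq0$, $\alpha=\beta=1$ and $4A$ is the Laplacian of a matching. Then {\rm(i)--(iii)} of Theorem \ref{path} hold with the ratios $O(1)$, $O(\log^{1-\varepsilon}n)$ and $o(\log n/\log\log n)$. The same is true with a star in place of a matching.
\end{theorem}
\begin{prf}
Introduce two variables $x_b,x_b'$ for each triple $b=(u,\omega,I)$. Put $g_u(\omega,I)=(x_b-x_b')/2$ and $x^TBx=F(g)$. For the matching, join $x_b$ to $x_b'$. For the star, join both to one extra variable.

In either case $x^TAx$ is at least the number of nonzero entries of $g$, and every $g$ with entries in $\{-1,0,1\}$ is attained with equality. If $\varphi$ is satisfiable, Lemma \ref{F}(a) gives $\delta^*\le(Lq+1)/(L^2q)\le2/L$. If $\varphi$ is far from satisfiable, Lemma \ref{F}(b) gives $\delta^*\ge1/338$. The gap is $L/676$, and the three choices of $L$ made above complete the proof.
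\end{prf}

\subsection{\textbf{Hardness in terms of the rank for arbitrary graphs}}
For arbitrary graphs, the gap can be much larger relative to the rank. We combine Lemma \ref{matrix} with the hypercube gadget used for sparsest cut in \cite{CKKRS,KV}.

\begin{theorem}\label{cube}
Restrict {\rm(P)} to instances in which $B\succeq0$, $\alpha=\beta=1$ and $A$ is the Laplacian of a weighted graph. Unless $\NP\subseteq\QuasiP$, there is no $O(\log^cr)$-approximation for any constant $c>0$.
\end{theorem}
\begin{prf}
Introduce a variable $x(u,z)$ for each $u\in U$ and $z\in\{-1,1\}^S$. Let $z^\sigma$ be $z$ with coordinate $\sigma$ negated. Put
\[
y_{u\sigma}=\E_z\,[z_\sigma x(u,z)],\qquad
b_u=\frac14\sum_\sigma\E_z\big(x(u,z)-x(u,z^\sigma)\big)^2 .
\]
Define $x^TAx=\sum_ub_u$ and $x^TBx=M\,y^TGy$. Then $r\le(7m)^{pL}$ and $n=m^{pL}2^{7^{pL}}$.

If $\varphi$ is satisfiable, take $x(u,z)=z_{\sigma(u)}$, where $\sigma(u)$ is the label of $u$ in the vector $\chi$ of Lemma \ref{matrix}(a). Then $b_u=1$ and $y=\chi$, so that $\delta^*\le2/M$.

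Suppose that $\varphi$ is far from satisfiable, and let $x\in\{-1,1\}^n$. Pairing $z$ with $z^\sigma$ shows that $\|y_u\|_1\le b_u$, and Bessel's inequality gives $\|y_u\|_2\le1$. Write $y=y'+y''$, where $y'$ contains the blocks with $b_u\le M$ and $y''$ the others. Apply Lemma \ref{matrix}(b) to $y'$ and $G\preceq\Id$ to $y''$:
\[
y^TGy\le2M^{-2}\sum_{u:\,b_u\le M}b_u^2+2\,\#\{u:b_u>M\}\le\frac2M\sum_ub_u .
\]
Hence $\delta^*\ge1/2$, and the gap is $M/4$.

Take $L=\lceil3c\log\log m\rceil$. Then the construction takes quasi-polynomial time and $M\ge\log^{3c}m$, whereas $\log^cr=O(\log^{2c}m)$.
\end{prf}

\section{Approximable cases of (P)}
\subsection{\textbf{A parametric semidefinite relaxation}}
For an edge $e=\{i,k\}$ of the graph of $A$, put $w_e=4|A_{ik}|$ and $s_e=-\sgn A_{ik}$. On the cube,
\begin{equation}\label{N}
N(x)=\gamma+\frac12\sum_{e=\{i,k\}}w_e(1-s_ex_ix_k).
\end{equation}
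Thus $N(x)$ is $\gamma$ plus the weight of the \emph{violated} edges, those with $x_ix_k\ne s_e$.

We first simplify the denominator. Replace $\beta$ by $\beta x_0^2$, where $x_0$ is a new variable. This raises the rank by at most one and does not change the graph. Next take a rational $LDL^T$ factorization and round the square roots of the pivots. This changes $D$ by a factor of at most two. We may therefore assume
\[
D(x)=\|Vx\|_2^2,\qquad V\in\mathbb Q^{r\times n}.
\]

Given a partition of $\{1,\dots,n\}$, choose a representative in each part, and let $c(i)$ represent the part of $i$. Choose signs $s(i)$ that equal $1$ on the representatives. We call
\[
\{x\in\{-1,1\}^n:\ x_i=s(i)x_{c(i)}\text{ for all }i\}
\]
a \emph{signed subcube}. On it, $D$ is a positive semidefinite form in the representative variables, so Proposition \ref{nes} applies.

By (\ref{N}), the zero set of $N$ is empty or is a signed subcube whose parts are the connected components. Applying Proposition \ref{nes} to it decides whether $\delta^*=0$, and finds an optimal point in that case. From now on $\delta^*>0$.

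We relax both $x$ and the unit vector $z$ in the identity $\|Vx\|_2=\max_zz^TVx$. Let $\mathcal K$ be the set of Gram matrices $Y$ of vectors $v_1,\dots,v_n,z_1,\dots,z_r$ that satisfy the following constraints. Here $X_{ik}=\langle v_i,v_k\rangle$, and the inequalities are imposed for all indices and all $s,s'\in\{-1,1\}$:
\begin{gather}
X_{ii}=1,\qquad\sum_a\|z_a\|^2=1,\label{k1}\\
sX_{ik}+s'X_{kl}-ss'X_{il}\le1,\label{k2}\\
|\langle v_i-sv_k,z_a\rangle|\le1-sX_{ik}.\label{k3}
\end{gather}
The constraints (\ref{k2}) are the usual triangle inequalities. The constraints (\ref{k3}) bound an inner product by a \emph{squared} distance, and they are responsible for the dependence on $r$. Define
\[
N(Y)=\gamma+\frac12\sum_{e=\{i,k\}}w_e(1-s_eX_{ik}),\qquad
f(Y)=\sum_{a,i}V_{ai}\langle v_i,z_a\rangle .
\]
We treat the ratio through a parametric problem, in the spirit of Dinkelbach \cite{Din}.

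\begin{lemma}\label{sdp}
A rational $Y\in\mathcal K$ with $f(Y)>0$ and $N(Y)\le4\delta^*f(Y)^2$ can be found in polynomial time.
\end{lemma}
\begin{prf}
Let $x^*$ be optimal, with $N^*=N(x^*)>0$ and $D^*=D(x^*)>0$. The scalars $v_i=x_i^*$ and $z_a=(Vx^*)_a/\sqrt{D^*}$ satisfy (\ref{k1})--(\ref{k3}). They give $N(Y)=N^*$ and $f(Y)=\sqrt{D^*}$.

Some power of two $\tau$ lies in $[\sqrt{D^*}/(4N^*),\sqrt{D^*}/(2N^*)]$, and its exponent is polynomially bounded in absolute value. For this $\tau$,
\[
\max_{Y\in\mathcal K}\{f(Y)-\tau N(Y)\}\ge\sqrt{D^*}/2 .
\]
The convex set $\mathcal K$ is bounded. Within the affine space (\ref{k1}), it contains a ball of inverse polynomial radius around ${\rm diag}(\Id_n,\Id_r/r)$. So the ellipsoid method \cite{GLS} finds a feasible point with exponentially small additive error, and in particular one with $f(Y)\ge\tau N(Y)+\sqrt{D^*}/4$. By the inequality of the arithmetic and geometric means,
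\[
f(Y)^2\ge\tau N(Y)\sqrt{D^*}\ge N(Y)/(4\delta^*).
\]
We try all candidate exponents. Among the points found with $f(Y)>0$, we keep one that minimizes $N(Y)/f(Y)^2$.
\end{prf}

\subsection{\textbf{A rounding method and its approximation ratio}}
Fix $Y$ as in Lemma \ref{sdp}. By (\ref{k2}), $d(i,k)=1-|X_{ik}|$ is a pseudometric. Since $d(i,k)\le1-s_eX_{ik}$,
\begin{equation}\label{Lam}
\Lambda:=\sum_ew_ed(e)\le2N(Y).
\end{equation}
Let $J\ge1$ be the least integer such that $2^{-J-1}$ is smaller than every positive value of $d$. It is polynomially bounded.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute partitions $\mathcal P_1,\dots,\mathcal P_J$, each refining the previous one, such that the parts of $\mathcal P_j$ have diameter at most $2^{-j-1}$.
\item For each $j$, choose representatives $c_j(i)$ for $\mathcal P_j$, and put $s_j(i)=\sgn X_{i,c_j(i)}$. Let $\mathcal F_j$ be the resulting signed subcube.
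\item Use Proposition \ref{nes} to find $x^j\in\mathcal F_j$ with $D(x^j)\ge c_0D_j$, where $D_j=\max_{x\in\mathcal F_j}D(x)$.
\item Among the $x^j$ with $D(x^j)>0$, return one with the least value $N(x^j)/D(x^j)$.
\end{enumerate}

Put $\theta_j=\min\{1,r2^{-j/2}\}$, and note that $\sum_{j\ge1}\theta_j=O(\log r)$.

\begin{lemma}\label{round}
{\rm(a)} $N(x)\le2N(Y)+w(\mathcal P_j)$ for every $x\in\mathcal F_j$.

{\rm(b)} $f(Y)\le2\sum_{j=1}^J\theta_j\sqrt{2^{-j}D_j}$.
\end{lemma}
\begin{prf}
Let $i,k,l$ lie in one part of $\mathcal P_1$. Then $|X_{ik}|,|X_{kl}|\ge3/4$. With $s=\sgn X_{ik}$ and $s'=\sgn X_{kl}$, constraint (\ref{k2}) gives $ss'X_{il}\ge1/2$. Hence
\begin{equation}\label{sign}
\sgn X_{il}=\sgn X_{ik}\cdot\sgn X_{kl}.
\end{equation}

(a) Let $x\in\mathcal F_j$, and let $e=\{i,k\}$ lie inside a part of $\mathcal P_j$. By (\ref{sign}), $x_ix_k=\sgn X_{ik}$. If $e$ is violated, then $s_eX_{ik}<0$, so $e$ contributes at least $w_e/2$ to $N(Y)$. The edges between parts have total weight $w(\mathcal P_j)$.

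(b) Put $v_i^0=0$, $v_i^j=s_j(i)v_{c_j(i)}$ and $y_i^j=v_i^j-v_i^{j-1}$. The parts of $\mathcal P_J$ have diameter zero, so $v_i^J=v_i$. Therefore
\[
f(Y)=\sum_{j=1}^Jf_j,\qquad\text{where }f_j=\sum_{a,i}V_{ai}\langle y_i^j,z_a\rangle .
\]
We claim that, with $c=c_j(i)$,
\begin{equation}\label{incr}
y_i^j=s_j(i)\,y_c^j,\qquad\|y_c^j\|^2\le2^{1-j},\qquad|\langle y_c^j,z_a\rangle|\le2^{1-j}.
\end{equation}
For $j=1$ this is clear, since $y_c^1=v_c$. For $j\ge2$, let $c'=c_{j-1}(i)=c_{j-1}(c)$. By (\ref{sign}), $s_{j-1}(i)=s_j(i)s_{j-1}(c)$. This gives the identity in (\ref{incr}), with $y_c^j=v_c-s_{j-1}(c)v_{c'}$. The squared norm of this vector is $2d(c,c')$. By (\ref{k3}), its inner product with $z_a$ is at most $d(c,c')$ in absolute value. Since $d(c,c')\le2^{-j}$, the claim follows.

Fix $j$. For each representative $c$ of $\mathcal P_j$, put $V'_{ac}=\sum_{i:\,c_j(i)=c}s_j(i)V_{ai}$. Then $D_j$ is the maximum of $\|V'\xi\|_2^2$ over all sign vectors $\xi$, and $f_j=\sum_{a,c}V'_{ac}\langle y_c^j,z_a\rangle$. We bound $f_j$ in two ways. The Cauchy--Schwarz inequality, (\ref{k1}) and Proposition \ref{nes} give
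\[
f_j\le\Big(\sum_a\Big\|\sum_cV'_{ac}y_c^j\Big\|^2\Big)^{1/2}\le\sqrt{\pi2^{-j}D_j}.
\]
Choosing $\xi$ to match the signs of row $a$ shows that $\sum_c|V'_{ac}|\le\sqrt{D_j}$. So the last inequality in (\ref{incr}) gives
\[
f_j\le2^{1-j}r\sqrt{D_j}.
\]
The two bounds together yield $f_j\le2\theta_j\sqrt{2^{-j}D_j}$.
\end{prf}

\begin{theorem}\label{alg}
Under {\rm(\ref{C})}, problem {\rm(P)} has
\begin{itemize}
\item[{\rm(a)}] an $O(\log r\log n)$-approximation;
\item[{\rm(b)}] an $O(\log^2r)$-approximation if the graph of $A$ excludes a fixed minor;
\item[{\rm(c)}] an $O(\ell\log r)$-approximation if the graph of $A$ has no path with more than $\ell\ge1$ edges.
\end{itemize}
\end{theorem}
\begin{prf}
Since $f(Y)>0$, Lemma \ref{round}(b) shows that some $D_j$ is positive. So Algorithm 1 returns a feasible point; let $\delta$ be its value. For every $j$, Lemma \ref{round}(a) gives
\[
c_0\delta D_j\le\delta D(x^j)\le N(x^j)\le2N(Y)+w(\mathcal P_j).
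\]
By Lemma \ref{round}(b) and the Cauchy--Schwarz inequality,
\[
c_0\delta f(Y)^2\le4\Big(\sum_j\theta_j\Big)\Big(2N(Y)+\sum_j\theta_j2^{-j}w(\mathcal P_j)\Big).
\]
Suppose that the partitions satisfy $\sum_j\theta_j2^{-j}w(\mathcal P_j)\le\kappa\Lambda$ for some $\kappa\ge1$. Then (\ref{Lam}) and Lemma \ref{sdp} give $\delta=O(\kappa\log r)\,\delta^*$.

Proposition \ref{part}(a) provides $\kappa=O(\log n)$, which proves (a). Proposition \ref{part}(b) provides $\kappa=O(\sum_j\theta_j)=O(\log r)$, which proves (b).

For (c), let $\mathcal P_j$ consist of the connected components formed by the edges with $d(e)\le2^{-j-1}/\ell$. These partitions are nested, and their parts have diameter at most $2^{-j-1}$. An edge $e$ joins different parts of $\mathcal P_j$ only if $2^{-j}<2\ell d(e)$. Summing the geometric series gives $\kappa=4\ell$.
\end{prf}

\subsection{\textbf{Approximation thresholds for (P)}}
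We can now combine the two sections.

\begin{theorem}\label{main}
Fix a minor-closed class $\mathcal G$ of graphs, and consider the instances of {\rm(P)} that satisfy {\rm(\ref{C})} and whose graph belongs to $\mathcal G$. In the following statements the algorithms are unconditional. The impossibility claims assume $\NP\not\subseteq\QuasiP$, and hold for all $\varepsilon\in(0,1)$ and $c>0$.
\begin{itemize}
\item[{\rm(a)}] If the number of edges is bounded in $\mathcal G$, there is an $O(1)$-approximation.
\item[{\rm(b)}] If the number of edges is unbounded and the length of paths is bounded, there is an $O(\log r)$-approximation, but no $O(\log^{1-\varepsilon}r)$-approximation.
\item[{\rm(c)}] If $\mathcal G$ contains all paths but not all graphs, there is an $O(\log^2r)$-approximation, but no $O(\log^{2-\varepsilon}r)$-approximation.
\item[{\rm(d)}] If $\mathcal G$ contains all graphs, there is an $O(\log r\log n)$-approximation, but no $O(\log^cr)$-approximation and no $O(\log^{2-\varepsilon}n)$-approximation.
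\end{itemize}
\end{theorem}
\begin{prf}
In case (a), fix the relative signs of the boundedly many vertices that lie on edges. This splits the cube into boundedly many signed subcubes, on each of which $N$ is constant. Apply Proposition \ref{nes} to each of them and keep the best feasible point. The other algorithms are those of Theorem \ref{alg}.

A graph with sufficiently many edges contains a large matching or a large star. So in case (b), $\mathcal G$ contains all matchings or all stars. Since $r\le n$, the lower bound follows from Theorem \ref{star}. In the same way, Theorem \ref{path} gives the lower bound in (c). Theorems \ref{cube} and \ref{path} give those in (d).
\end{prf}

\section{Conclusion}
Under condition (\ref{C}) and the assumption $\NP\not\subseteq\QuasiP$, we have determined the optimal exponent of $\log r$ in the approximation ratio of (P) for every minor-closed class of sparsity patterns. It is $0$, $1$, $2$ or infinite, and it equals $2$ already for tridiagonal $A$. In terms of $n$, the optimal exponent is $2$ both for paths and for arbitrary graphs. If $\NP\not\subseteq\SUBEXP$, the upper and lower bounds in these two cases differ only by a factor of order $(\log\log n)^2$.

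Three questions remain open. Under $\mathsf P\ne\NP$ alone our reductions exclude only constant ratios, and we do not know whether the ratio $\log^{2-\varepsilon}n$ is NP-hard. For arbitrary graphs, we have not determined the joint dependence on $r$ and $n$ when $r$ is much smaller than $n$. Finally, the algorithm uses $B\succeq0$, and it is not clear what can be achieved when the denominator is only known to be positive on the cube.

\begin{thebibliography}{99}
\bibitem{AN} N. Alon, A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput. 35 (2006) 787--803.
\bibitem{ALN} S. Arora, J.R. Lee, A. Naor, Euclidean distortion and the sparsest cut, J. Amer. Math. Soc. 21 (2008) 1--21.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501--555.
\bibitem{BCMV} A. Bhaskara, M. Charikar, R. Manokaran, A. Vijayaraghavan, On quadratic programming with a ratio objective, ICALP 2012; arXiv:1101.1710.
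\bibitem{Bha} V. Bhattiprolu, Inapproximability of $L_1\to L_2$ subspace distortion, arXiv:2611.22531.
\bibitem{BRS} J. Bri\"et, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, Theory Comput. 13 (2017).
\bibitem{CNR} A. Chang, A. Naor, K. Ren, Random zero sets with local growth guarantees, arXiv:2410.21931.
\bibitem{CCF} M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, Theoret. Comput. Sci. 312 (2004) 3--15.
\bibitem{CKKRS} S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, D. Sivakumar, On the hardness of approximating multicut and sparsest-cut, Comput. Complexity 15 (2006) 94--114.
\bibitem{Din} W. Dinkelbach, On nonlinear fractional programming, Management Sci. 13 (1967) 492--498.
\bibitem{DS} I. Dinur, D. Steurer, Analytical approach to parallel repetition, STOC 2014; arXiv:1305.1979.
\bibitem{FRT} J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004) 485--497.
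\bibitem{FT} J. Fakcharoenphol, K. Talwar, An improved decomposition theorem for graphs excluding a fixed minor, APPROX 2003, 36--46.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket, Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, ACM Trans. Algorithms 12 (2016).
\bibitem{Has} J. H\aa stad, Some optimal inapproximability results, J. ACM 48 (2001) 798--859.
\bibitem{KV} S. Khot, N.K. Vishnoi, The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$, J. ACM 62 (2015).
\bibitem{KPR} P. Klein, S. Plotkin, S. Rao, Excluded minors, network decomposition, and multicommodity flow, STOC 1993, 682--690.
\bibitem{LPS} M. Locatelli, V. Piccialli, A.M. Sudoso, Global optimization of mixed-integer bound-constrained quadratic fractional problems, arXiv:2610.04755.
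\bibitem{Nes} Y. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optim. Methods Softw. 9 (1998) 141--160.
\bibitem{OAI} OpenAI, Constant-factor hardness of uniform sparsest cut, preprint, 2026, github.com/openai/math.
\bibitem{SM} J. Shi, J. Malik, Normalized cuts and image segmentation, IEEE Trans. Pattern Anal. Mach. Intell. 22 (2000) 888--905.
\bibitem{YX} M. Yang, Y. Xia, A polynomially solvable case of unconstrained ($-$1,1)-quadratic fractional optimization, arXiv:2411.09190.
\end{thebibliography}
\end{document}
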